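# On the Convergence of Monte Carlo Exploring Starts with Time Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Exploring Starts (MCES) learns from complete episodes. A greedy policy may cycle forever, however, so an implementation needs a time limit and a rule for the episodes that reach it. Wang et al. (2022) state that MCES converges on Optimal Policy Feed-Forward (OPFF) MDPs if these episodes are discarded, and for their experiments they describe a large penalty instead. We ask which rules guarantee convergence. Neither of these two does. Discarding fails for every choice of limits, so the OPFF theorem is false as stated. A fixed limit with a fixed penalty fails however large the penalty is. We then give a necessary and sufficient condition for convergence on all OPFF MDPs, within a class of rules that includes truncation, penalties and bootstrapping. The value credited at a time-out may be too high only by an amount sublinear in the limit. It may be too low by an amount subexponential in the limit, and by more on a set of episodes determined by a summability condition. In particular, bootstrapping is the only fixed rule in the class that works, and it works with every limit.

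## 1 Introduction

Q-learning learns from single transitions, so its convergence does not depend on when episodes are stopped. It converges in stochastic shortest path problems even if some policies never reach the terminal state (Tsitsiklis, 1994; Yu & Bertsekas, 2013).

The MCES algorithm of Sutton & Barto (2018) is different. It starts an episode at a chosen state-action pair, follows the greedy policy to the end, and averages the returns at the pairs it visited. If the greedy policy keeps walking into a wall, the episode has to be stopped.

Wang et al. (2022) study MCES on OPFF MDPs, in which optimal policies never revisit a state. Other policies may cycle, and this is what makes the class broad enough to contain gridworlds. Three treatments of a timed-out episode suggest themselves:

- **Discard it.** This is Algorithm 2 of Wang et al., whose limit is any upper bound on the number of states. Their Theorem 2 asserts that it converges.
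- **Penalize it.** A large negative reward replaces the missing part of the return, as in their Appendix D.
- **Bootstrap.** The estimated value of the last state replaces the missing part, as in Pardo et al. (2018).

The choice looks harmless, because an optimal policy never reaches such a limit. Does it matter? We show that it decides whether the algorithm converges.

Theorem 1 shows that discarding fails on MDPs with one nonterminal state. With probability arbitrarily close to one, MCES can settle on a policy that never terminates. Theorem 2, our main result, characterizes the convergent rules among those that complete the return with a nondecreasing, 1-Lipschitz function of the last state's estimated value. Both the function and the limit may change from episode to episode.

The characterization is asymmetric, because there are two ways to fail. A generous completion makes cycling attractive, and it competes with a cost that is linear in the limit. A harsh completion punishes an optimal action that happens to be reached just before the limit. Such late arrivals are exponentially rare, but a large penalty makes up for their rarity. They can then keep the optimal action out of use, which in turn keeps the cycle that causes them in use.

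For the convergence proof we keep the backward induction of Wang et al. We add an estimate for late first visits, and a potential that controls overestimates when they feed back through the completion.

## 2 Related Work

Bertsekas & Tsitsiklis (1996, Example 5.12) show that a badly chosen order of updates can prevent Monte Carlo control from converging. Tsitsiklis (2002), Chen (2018) and Liu (2020) prove convergence when starts are uniform and only the beginning of each episode is updated. Oliviers & Vinnicombe (2026a) weaken the uniformity requirement. Lubars et al. (2021) treat MDPs with an acyclic transient structure. Chen et al. (2024) give finite-sample bounds for a modified algorithm when all policies terminate.

For updates along the whole episode, the closest work is Wang et al. (2022). Dong et al. (2022) carry its induction over to a UCB variant. Delattre & Fournier (2025) prove convergence on general MDPs for discount factors below 1/2, using untruncated returns. Oliviers & Vinnicombe (2026b) give a counterexample for the mean-field dynamics, supported by simulations, in which the optimal policy moves around a cycle. Our counterexamples are OPFF and concern the sampled algorithm. They do not affect the results of Wang et al. for fully feed-forward and finite-horizon MDPs, where no episode is interrupted.

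Completing a truncated return with an estimate goes back to Watkins (1989). Pardo et al. (2018) explain that treating time-outs as terminations mixes returns with different remaining times, and they support bootstrapping with experiments. We know of no earlier characterization of the time-out rules under which MCES converges.

## 3 MDP Formulation

### 3.1 Episodic Returns

There are $N$ states, including a terminal state $\tilde s$. Each nonterminal state has finitely many actions. An action $a$ at state $s$ produces a bounded reward $R$ and a next state $S'$, with a joint law depending only on $(s,a)$. Rewards are not discounted.

We make the usual stochastic shortest path assumptions. Some policy terminates with probability one (w.p.1) from every state, and each stationary policy that does not has value $-\infty$ at some state. The optimal values are then finite and satisfy

$$v^*(s)=\max_a q^*(s,a),\qquad q^*(s,a)=E[R+v^*(S')\mid s,a],\qquad v^*(\tilde s)=0$$

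(Bertsekas & Tsitsiklis, 1991). The *gap* of a pair is $\Delta(s,a)=v^*(s)-q^*(s,a)$, and an action is optimal if its gap is zero. Let $\Delta_0$ be the smallest positive gap, or 1 if there is none.

### 3.2 OPFF MDPs

Draw an edge from $s$ to $s'$ if some optimal action at $s$ leads to $s'$ with positive probability. Following Wang et al., the MDP is **OPFF** if this graph is acyclic.

The *height* $h(s)\le N-1$ is the length of the longest path from $s$ in this graph, so only $\tilde s$ has height zero. Every optimal action lowers the height. Hence any $N$ consecutive steps include a suboptimal action.

## 4 Monte Carlo with Exploring Starts and Time Limits

Write $Q_u$ and $\pi_u$ for the estimate and policy after episode $u$, and let $V_u(s)=\max_aQ_u(s,a)$. A *start scheme* chooses the first pair of each episode. It may use the past and independent randomization, and it must choose every pair infinitely often w.p.1. *Uniform starts* are independent and uniform over the pairs.

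**Algorithm 1: first-visit MCES with time limits.** Choose $Q_0$ and $\pi_0$, and give every pair an empty list. For $u=1,2,\dots$:

1. Choose $(S_0,A_0)$ by the start scheme, and follow $\pi_{u-1}$ afterwards.
2. Stop on reaching $\tilde s$ or after $M_u\ge1$ steps. Let $\tau$ be the number of steps taken and $R_0,\dots,R_{\tau-1}$ the rewards.
3. If $S_\tau=\tilde s$, set $\Phi_u=0$. Otherwise the episode has *timed out*, and we set $\Phi_u=\varphi_u(V_{u-1}(S_\tau))$.
4. For each pair visited, with first visit at step $t<\tau$, append $G=R_t+\dots+R_{\tau-1}+\Phi_u$ to its list. Set its Q-value to the average of the list.
5. Make the policy greedy at the updated states, breaking ties arbitrarily.

The functions $\varphi_u$ are the subject of Section 5. We first consider the *discarding variant*, which sets $Q_0\equiv-\infty$ and makes no update after a time-out. With a constant limit, this is Algorithm 2 of Wang et al., except that they also discard episodes of exactly $M$ steps. The following theorem holds under both conventions.

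**Theorem 1.** *Run the discarding variant with uniform starts.*

*(a) For every constant limit $M\ge2$, there is an OPFF MDP on which, with positive probability, $\pi_u$ is suboptimal for all $u\ge1$. It has one nonterminal state, two actions and deterministic rewards, and all its policies terminate w.p.1.*

*(b) For every $\delta>0$, there is an OPFF MDP with one nonterminal state such that, for any limits $M_u\ge3$, with probability at least $1-\delta$ the policy $\pi_u$ is nonterminating for all large $u$.*

*Proof.* (a) The action *pay* has reward $-(M+1)$ and terminates. The action *try* has reward $-1$, terminates with probability $1/(M+2)$, and otherwise stays. Then $v^*=-(M+1)$ and *try* has gap $1/(M+2)$, so the MDP is OPFF.

With positive probability, the first episode starts with *try* and ends at once, which makes *try* greedy. While it is greedy, all of its recorded returns are at least $-M$. The Q-value of *pay* never exceeds $-(M+1)$, so *try* stays greedy.

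(b) The action *exit* terminates, with reward $-1$ with probability $p$ and $0$ otherwise. Two *loop* actions stay in place with reward $-c<0$. Only *exit* is optimal. Every terminating episode has at most two steps and is recorded. Thus the Q-value of *exit* is the running mean of its i.i.d. rewards.

From the first recorded episode until the first reward $-1$, the action *exit* is greedy and all episodes are recorded. Choose $p$ so small that, with probability at least $1-\delta/2$, both loops are recorded before that reward occurs. From that reward on, the running mean is negative, and it tends to $-p$. We can therefore choose $c$ so small that, with probability at least $1-\delta/2$, the mean stays below $-c$ from then on.

Suppose both events occur. The episode with the first reward $-1$ contains at most one of the loops, so the other still has Q-value $-c$. A loop now becomes greedy. All later episodes that start with a loop are discarded. The value $-c$ is never revised, and *exit* never overtakes it. ∎

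The examples locate two gaps in Appendix B of Wang et al. In (a), the returns recorded under a policy $\pi$ are conditioned on early termination, so their average need not tend to $q^\pi$. In (b), a nonempty list stops growing although its pair is started infinitely often.

## 5 Completion Rules

A **completion rule** is a deterministic sequence $(M_u,\varphi_u)_{u\ge1}$ in which each $\varphi_u:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz. Examples are truncation $\varphi_u\equiv0$, penalties $\varphi_u\equiv-B_u$, and bootstrapping $\varphi_u(v)=v$. Damped, clipped and penalized bootstrapping are also included.

A rule is **sound** if Algorithm 1 gives $Q_u\to q^*$ w.p.1 for every OPFF MDP, every initialization with finite $Q_0$, and every start scheme. The policy is then optimal from some episode on.

**Theorem 2.** *A completion rule is sound if and only if, for every $v\in\mathbb R$,*

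$$\limsup_{u\to\infty}\frac{\varphi_u(v)-v}{M_u}\le0 \tag{C1}$$

*and*

$$\sum_{u\ge1}\rho^{M_u}\,\mathbf 1\{v-\varphi_u(v)>\eta\rho^{-M_u}\}<\infty\quad\text{for all }\rho\in(0,1),\ \eta>0. \tag{C2}$$

*Suppose a rule is not sound and all $M_u\ge5$. Then there are an OPFF MDP with at most five states, an initialization and a start scheme for which, with positive probability, $\pi_u$ is suboptimal for all large $u$.*

By the last statement, keeping the limits above the number of states does not rescue an unsound rule. We prove sufficiency here. Necessity and the last statement are proved in Appendix B.

Fix a pair $x$. Suppose episode $u$ first visits it at step $t=t_u$, and put $L=\tau-t$. Define

$$\xi_j=R_j+v^*(S_{j+1})-q^*(S_j,A_j),\qquad X_u=\sum_{j=t}^{\tau-1}\xi_j,\qquad D_u=\sum_{j=t+1}^{\tau-1}\Delta(S_j,A_j).$$

The $\xi_j$ are bounded martingale differences. Let $X_u^{(K)}$ be the sum of the first $\min(K,L)$ terms of $X_u$. Telescoping with $v^*$, as in potential-based shaping (Ng et al., 1999), shows that the return recorded for $x$ is

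$$G_u=q^*(x)+X_u-D_u+\Phi_u-v^*(S_\tau). \tag{1}$$

By Section 3.2,

$$D_u\ge\Delta_0\lfloor (L-1)/N\rfloor\ge\Delta_0(L-N)/N. \tag{2}$$

Let $I_u$ be the indicator of a time-out. With maxima over the nonterminal states, put

$$e_u^+=\max_s\big(\varphi_u(v^*(s))-v^*(s)\big)^+,\qquad e_u^-=\max_s\big(v^*(s)-\varphi_u(v^*(s))\big)^+.$$

Finally, let $\langle Y_i\rangle_u$ denote the average of $Y_i$ over the episodes $i\le u$ that visit $x$. Thus $Q_u(x)=\langle G_i\rangle_u$ once $x$ has been visited. The following lemma, proved in Appendix A, contains all the probability we need.

**Lemma 1.** *Suppose the MDP is OPFF and (C1) and (C2) hold. Then w.p.1, for every pair $x$:*

*(a) $\langle X_i^{(N)}\rangle_u\to0$;*

*(b) $\limsup_u\langle X_i-\tfrac23D_i+e_i^+I_i\rangle_u\le0$;*

*(c) $\langle e_i^-\mathbf 1\{t_i\ge M_i-N\}\rangle_u\to0$.*

*Proof of sufficiency in Theorem 2.* Fix a sample path on which the lemma holds and every pair is visited infinitely often.

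**Step 1. No pair is overestimated in the limit.** Let $0<\delta\le\Delta_0/(3N)$. Define

$$\psi(s,a)=\begin{cases}\delta h(s)&\text{if $a$ is optimal,}\\ \delta N&\text{otherwise,}\end{cases}\qquad m_u=\max_x\big(Q_u(x)-q^*(x)-\psi(x)\big)^+.$$

Every positive gap exceeds $\delta N$, so $V_u(s)\le v^*(s)+m_u+\delta h(s)$. Since $\varphi_u$ is nondecreasing and 1-Lipschitz,

$$\Phi_u-v^*(S_\tau)\le e_u^+I_u+m_{u-1}+\delta h(S_\tau). \tag{3}$$

This also holds without a time-out, when the left side is zero.

Next, whenever $x$ is visited,

$$\delta h(S_\tau)\le\psi(x)-\delta+D_u/3. \tag{4}$$

If $x$ is suboptimal, this follows from $h\le N-1$. If $x$ is optimal and $D_u=0$, the height has fallen by at least one since step $t$. If $D_u>0$, then $D_u/3\ge\delta N$ and $\psi(x)\ge\delta$.

Substituting (3) and (4) into (1) gives

$$G_u-q^*(x)-\psi(x)\le m_{u-1}-\delta+\big(X_u-\tfrac23D_u+e_u^+I_u\big).$$

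Average over the list of $x$ and use Lemma 1(b). For all large $u$ and all $x$,

$$Q_u(x)-q^*(x)-\psi(x)\le\langle m_{i-1}\rangle_u-\delta/2. \tag{5}$$

In particular $m_u\le\max_{i<u}m_i$ for large $u$, so $\bar m=\limsup_u m_u$ is finite. Every list grows without bound, so (5) gives $\bar m\le(\bar m-\delta/2)^+$. Hence $\bar m=0$. Letting $\delta\to0$ yields

$$\limsup_uQ_u(x)\le q^*(x)\quad\text{for all }x. \tag{6}$$

**Step 2. Induction on the height.** Suppose that, at every nonterminal state $s$ of height at most $k$, the action $\pi_u(s)$ is eventually optimal and $V_u(s)\to v^*(s)$. For $k=0$ there is nothing to assume. Let $k\le N-1$, and let $x$ be a pair whose possible successors all have height at most $k$.

For large $u$, only optimal actions follow a visit to $x$. Thus $D_u=0$, $L\le N$ and $X_u=X_u^{(N)}$. If the episode times out, then $t_u\ge M_u-N$ and $h(S_\tau)\le k$, and

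$$\Phi_u-v^*(S_\tau)\ge-e_u^--|V_{u-1}(S_\tau)-v^*(S_\tau)|.$$

By (1) and the inductive assumption,

$$G_u\ge q^*(x)+X_u^{(N)}-e_u^-\mathbf 1\{t_u\ge M_u-N\}-o(1).$$

Finitely many early entries do not affect the limit of an average. Lemma 1(a), Lemma 1(c) and (6) therefore give $Q_u(x)\to q^*(x)$.

This applies to every optimal pair at height $k+1$. By (6), the suboptimal Q-values at such a state $s$ are eventually below $v^*(s)-\Delta_0/2$. So the inductive assumption holds for $k+1$. At $k=N-1$, the argument applies to every pair. ∎

For bootstrapping we have $e_u^\pm=0$, and the proof uses only that $\tau\ge1$ is an almost surely finite stopping time. One may therefore stop each episode at its first repeated state, without knowing $N$. If all policies terminate w.p.1, one may also use no limit at all, and the conclusion of Wang et al. is recovered in that case.

## 6 Fixed Limits and Penalties

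**Corollary 1.** *A rule with bounded limits is sound if and only if $\varphi_u(v)\to v$ for every $v$. In particular, a fixed rule $(M,\varphi)$ is sound if and only if it is bootstrapping. If $M\ge5$, every other fixed rule fails with positive probability even under uniform starts, for some initialization and some OPFF MDP with at most five states.*

*Proof.* For bounded limits, (C1) says that $\limsup_u\varphi_u(v)\le v$, and (C2) says that $\liminf_u\varphi_u(v)\ge v$. For the last statement, use Appendix B.1 if $\varphi(v)>v$ for some $v$, and Proposition 2 in Appendix B.3 if $\varphi(v)<v$ for some $v$. ∎

A fixed penalty $B>0$ fails even when it dwarfs the rewards. For any $\varepsilon>0$, Proposition 2 with $v=0$ gives a counterexample in which the total reward of every episode lies in $[-\varepsilon B,0]$.

**Corollary 2.** *The rule $\varphi_u\equiv-B_u$, with $B_u\ge0$, is sound if and only if $M_u\to\infty$ and*

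$$\sum_{u:\,B_u>\rho^{-M_u}}\rho^{M_u}<\infty\quad\text{for all }\rho\in(0,1). \tag{7}$$

*Proof.* If $M_u=m$ infinitely often, (C2) fails for $v=1$ and $\eta<\rho^m$. Now let $M_u\to\infty$. Then (C1) holds, and (C2) with $v=0$ and $\eta=1$ is (7). Conversely, for large $u$, the inequality $v+B_u>\eta\rho^{-M_u}$ implies $B_u>\rho^{-M_u/2}$. So (7) for $\sqrt\rho$ implies (C2) for $\rho$. ∎

Thus plain truncation is sound exactly when the limits tend to infinity, however slowly. If $M_u/\log u\to\infty$, all penalties are sound. If $M_u$ is of order $\log u$, then $B_u=\log u$ is sound, but $B_u=u^\varepsilon$ is unsound for every $\varepsilon>0$.

To keep a fixed limit without bootstrapping, one can change which pairs are updated.

**Proposition 1.** *Let $M_u=M\ge N$ and $\varphi_u\equiv-B_u$, where $B_u\ge-\min_sv^*(s)$ for all large $u$. (It suffices that $B_u\to\infty$.) In line 4 of Algorithm 1, update only the pairs first visited at a step $t\le M-N$. Then $Q_u\to q^*$ w.p.1 on every OPFF MDP, for every start scheme.*

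*Proof.* Take all averages over the recorded visits, which include every start. Whether a visit is recorded is known when it occurs, so Steps 1 and 2 of Appendix A are unchanged. They give Lemma 1(a), and also Lemma 1(b), because $e_u^+=0$ for large $u$. Hence (6) holds. In the induction, a recorded visit followed by optimal actions leads to termination by step $t+N\le M$. There is no time-out, so Lemma 1(c) is not needed. ∎

## 7 Conclusion

On OPFF MDPs, the treatment of timed-out episodes determines whether MCES converges, even if an optimal policy never times out. The table summarizes when convergence is guaranteed on the whole class.

| Treatment of a time-out | Fixed limit | Limits $M_u\to\infty$ |
|---|---|---|
| Discard | no | no |
| Truncate, or apply a fixed penalty | no | yes |
| Apply penalties $B_u\ge0$ | no | exactly when (7) holds |
| Bootstrap | yes | yes |

Soundness refers to all start schemes, as does the theorem of Wang et al. For fixed rules with $M\ge5$, uniform starts give the same criterion. For rules that vary with $u$, our counterexamples choose the starts to suit the rule, and the exact criterion under uniform starts remains open.

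## A Proof of Lemma 1

Fix $x$. Let $\mathcal F_u$ contain everything known when episode $u$ begins, including its first pair. Let $E_u$ be the event that the episode visits $x$, and put $n_u=\sum_{i\le u}\mathbf 1_{E_i}$. Then $n_u\to\infty$ w.p.1. Write

$$\hat E_u[Y]=\frac{E[Y\mathbf 1_{E_u}\mid\mathcal F_u]}{P(E_u\mid\mathcal F_u)},$$

with value zero if the denominator vanishes. Let $\hat P_u$ be the corresponding probability.

**Step 1. A strong law along the visits.** Let $Y_u$ be $\mathcal F_{u+1}$-measurable, with $\hat E_u[Y_u]\le\mu$ and $\hat E_u[Y_u^2]\le C$ for constants $\mu$ and $C$. We claim that

$$\limsup_u\langle Y_i\rangle_u\le\mu\quad\text{w.p.1}. \tag{8}$$

The variables $(Y_u-\hat E_u[Y_u])\mathbf 1_{E_u}/(n_{u-1}+1)$ are martingale differences. Their second moments sum to at most

$$C\,E\sum_u\frac{\mathbf 1_{E_u}}{(n_{u-1}+1)^2}=C\sum_{n\ge1}n^{-2}.$$

Their series therefore converges w.p.1. Kronecker's lemma, applied along the visits, gives (8).

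**Step 2. The noise.** The variable $X_u^{(K)}$ is bounded, and $\hat E_u[X_u^{(K)}]=0$ by optional stopping from the first visit. Applying (8) to $\pm X_u^{(K)}$ gives $\langle X_i^{(K)}\rangle_u\to0$ for every $K$. This proves (a).

Choose $\beta>0$ with $|\xi_j|\le\beta$, and put $\kappa=\Delta_0/(3N)$ and $\lambda=2\kappa/\beta^2$. Fix $K\ge N$. Let $W_u$ be the largest partial sum of the sequence $(\xi_j-\kappa)_{t+K\le j<\tau}$, including the empty sum. By Hoeffding's lemma, the exponential of $\lambda$ times the partial sum is a supermartingale. The maximal inequality gives $\hat P_u(W_u\ge y)\le e^{-\lambda y}$.

If $L\le K$, then $X_u=X_u^{(K)}$. If $L>K$, then $X_u\le X_u^{(K)}+W_u+\kappa(L-K)$, while $D_u/3\ge\kappa(L-N)$ by (2). In both cases,

$$X_u-D_u/3\le X_u^{(K)}+\big(W_u-\kappa(K-N)\big)^+.$$

Under $\hat P_u$, the last term has mean at most $\lambda^{-1}e^{-\lambda\kappa(K-N)}$ and second moment at most $2\lambda^{-2}$. Applying (8) and letting $K\to\infty$ gives

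$$\limsup_u\langle X_i-D_i/3\rangle_u\le0\quad\text{w.p.1}. \tag{9}$$

**Step 3. Late first visits.** Let $p\in(0,1)$ be a lower bound on the positive transition probabilities. Imagine that episode $u$ continues without a limit. From any pair from which $x$ is reachable under $\pi_{u-1}$, a shortest path reaches it within $N$ steps, with probability at least $p^N$. By the Markov property at steps $0,N,2N,\dots$, the probability that the first visit occurs at a finite step after $kN$ is at most $(1-p^N)^k$.

If $P(E_u\mid\mathcal F_u)>0$, a shortest path from the first pair to $x$ fits within the limit, so $P(E_u\mid\mathcal F_u)\ge p^N$. Hence there are $\rho\in(0,1)$ and $C\ge1$, depending only on the MDP, such that

$$\hat P_u(t_u\ge m)\le C\rho^{3m}\quad\text{for all integers }m. \tag{10}$$

In particular $\hat E_u[\rho^{-2t_u}]$ is uniformly bounded. By (8), there is a constant $C'$ such that w.p.1

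$$\limsup_u\langle\rho^{-t_i}\rangle_u\le C',\qquad\limsup_u\langle t_i\rangle_u\le C'. \tag{11}$$

**Step 4. Proof of (b).** Let $0<\varepsilon\le\kappa$. By (C1), $e_u^+\le\varepsilon M_u$ for all large $u$. At a time-out, (2) gives $M_u=t_u+L\le t_u+N+ND_u/\Delta_0$. Hence

$$e_u^+I_u\le\varepsilon(t_u+N)+D_u/3.$$

By (9) and (11), the limit superior in (b) is at most $\varepsilon(C'+N)$. Let $\varepsilon\to0$.

**Step 5. Proof of (c).** Fix $\eta>0$, and call $u$ *exceptional* if $e_u^->\eta\rho^{-M_u}$. Applying (C2) to the finitely many numbers $v^*(s)$ shows that $\rho^{M_u}$ is summable over the exceptional $u$. By (10) and the Borel–Cantelli lemma, w.p.1 only finitely many exceptional episodes visit $x$ with $t_u\ge M_u-N$. In the nonexceptional episodes,

$$e_u^-\mathbf 1\{t_u\ge M_u-N\}\le\eta\rho^{-N}\rho^{-t_u}.$$

By (11), the limit superior in (c) is at most $\eta\rho^{-N}C'$. Let $\eta\to0$ along a sequence. ∎

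## B Counterexamples

This appendix proves the necessity of (C1) and (C2), and the last statement of Theorem 2.

### B.1 Failure of (C1)

There are $v$ and $\eta>0$ such that $\varphi_u(v)\ge v+\eta M_u$ on an infinite set $U$. Take one nonterminal state with two actions: *exit* terminates with reward $v$, and *loop* stays with reward $-\eta/2$. Only *exit* is optimal. Initialize their Q-values to $v$ and $v+1$ respectively, with *loop* greedy.

Start with *loop* in every second episode of $U$, and with *exit* in all other episodes. The estimated value of the state is always at least $v$. While *loop* is greedy, each of its returns is therefore at least $\varphi_u(v)-\eta M_u/2>v$. So it remains greedy forever.

For a fixed rule, $U$ contains every episode, and the same argument applies to uniform starts.

### B.2 MDP Formulation for (C2)

The parameters are $v\in\mathbb R$, $g>0$, and $\alpha,f>0$ with $\alpha+f<1$. There are four nonterminal states. All rewards not shown are zero.

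| State | Action | Outcome |
|---|---|---|
| 1 | any of 94 identical actions | move to 2 |
| 2 | *direct* | move to 3 |
| 2 | *quit* | terminate with reward $v-g/2$ |
| 2 | *wander* | stay with probability $\alpha$; move to 3 with probability $f$; otherwise terminate with reward $v-g/8$ |
| 3 | *long* | move to 4 |
| 3 | *short* | terminate with reward $v-g$ |
| 4 | *finish* | terminate with reward $v$ |

There are 100 pairs. State 1 serves only to send most uniform starts to state 2. Every policy terminates w.p.1, and $v^*=v$ at all four states. The only optimal actions at states 2 and 3 are *direct* and *long*, so the MDP is OPFF.

We call $v-G$ the *loss* of a recorded return $G$. The losses of *quit*, *short* and *finish* are always $g/2$, $g$ and $0$. The loss of *long* is zero unless the episode times out at state 4. We call such an episode a *late arrival*. Once *finish* has been used, its loss is

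$$d_u=v-\varphi_u(v).$$

To *idle* is to start an episode with *finish*, which affects no other pair. All initial Q-values are taken below $v-g$.

### B.3 Bounded Penalties and Uniform Starts

**Proposition 2.** *Suppose $M_u=M\ge5$ and $b\le d_u\le3b/2$ for all $u$, where $b>0$. Take $f=1/100$, any $0<\alpha\le10^{-4}$, and $g=bf\alpha^{M-3}$. Under uniform starts, with positive probability, wander is greedy from some episode on.*

*Proof.* Let $n$ be large. Condition on the following opening, which has positive probability. The first three episodes start with *finish*, *short* and *quit*. The next $n$ start with *direct* and have loss $g$. The next $n$ start with *wander*, terminate at once, and have loss $g/8$. Now *wander* is greedy. It stays greedy as long as its average loss is below $g/2$ and that of *direct* is above $g/2$.

From here on, the estimated values of states 2, 3 and 4 lie in $[v-g,v]$, and every time-out has loss in $[b,2b]$. Indeed, the terminating actions give the lower bound on the values. Values in this range give time-out losses in $[d_u,d_u+g]\subset[b,2b]$. All losses are then nonnegative, which preserves the upper bound.

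While *wander* is greedy, the next episode has the following conditional probabilities. Here $\chi=1$ if *long* is greedy, and $\chi=0$ otherwise.

| Type of episode | Probability |
|---|---|
| contains *wander* | $0.95$ |
| reaches state 3 through *wander* | at most $0.95f/(1-\alpha)\le0.01$ |
| contains *long* | at most $0.03$ |
| is a late arrival | at least $0.94f\alpha^{M-3}\chi=0.94\chi g/b$ |
| times out at state 2 or 3 | at most $\alpha^{M-2}\le0.01g/b$ |
| starts with *direct* and has loss $0$ | $0.01\chi$ |
| starts with *direct* and has loss $g$ | $0.01(1-\chi)$ |

For the fourth row, start at state 1, move to state 2, stay $M-3$ times, move to state 3, and take *long*. The fifth row requires $S_{M-1}=2$.

Fix $\theta>0$. For each type, compare its count in the first $i$ episodes after the opening with the sum of its conditional probabilities. By Azuma's inequality, they differ by more than $\theta(n+i)$ with probability at most $2e^{-\theta^2(n+i)/2}$. For large $n$, with probability at least $1/2$, this happens for no type and no $i$. We work on that event. Put $r_i=\theta(n+i)+1$. The constants in $O(r_i)$ below depend only on $b$ and $g$.

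Suppose *wander* was greedy at the beginning of each of the first $i$ episodes. We show that it is still greedy afterwards.

Let $\Lambda$ be the total loss of the late arrivals, which is also the total loss of *long*. A late arrival can occur only when *long* is greedy, so its average loss is at most $g$ just beforehand. Applying this to the most recent late arrival, if there is one, gives

$$\Lambda\le g\cdot(\text{number of entries of }\textit{long})+2b\le0.03gi+O(r_i).$$

Let $J$ be the number of these episodes that began with *long* greedy. Each late arrival has loss at least $b$, so $\Lambda\ge0.94gJ-O(r_i)$. Hence $J\le0.04i+O(r_i)$.

In the list of *direct*, the losses equal to $g$ outnumber the zero losses by at least

$$n+0.01(i-2J)-O(r_i)\ge n+0.009i-O(r_i). \tag{12}$$

The list of *wander* has length $\ell\ge n+0.95i-O(r_i)$. Its losses come from its own terminations, from *short*, from late arrivals, and from other time-outs. Their total is at most

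$$g\ell/8+0.01gi+\Lambda+0.02gi+O(r_i).$$

This is below $g\ell/2$ by at least

$$g\big(\tfrac38(n+0.95i)-0.06i\big)-O(r_i). \tag{13}$$

Choose $\theta$ small and then $n$ large. Both (12) and (13) are then positive for every $i$. So the average loss of *direct* exceeds $g/2$ and that of *wander* is below $g/2$, which completes the induction. ∎

### B.4 Large Penalties and a Specific Start Scheme

The next scheme adapts to the current estimates, in the spirit of the counterexamples of Bertsekas & Tsitsiklis (1996) and Wang et al. (2022).

**Proposition 3.** *Let $\alpha\in(0,1)$. Suppose there are disjoint blocks of episodes $H_1,H_2,\dots$ such that $M_u=m_j\ge5$ on $H_j$, and*

$$|H_j|=\lceil\alpha^{-m_j}\rceil,\qquad\min_{u\in H_j}d_u/|H_j|\to\infty.$$

*Take $g=1$ and $f=(1-\alpha)/2$. Then there is a start scheme under which $\pi_u$ is suboptimal for all large $u$.*

*Proof.* The scheme idles whenever $M_u<5$. It begins by starting with *finish*, *short* and *quit*. Afterwards it starts with *direct* only when *short* is greedy. All losses of *direct* then equal 1, whereas those of *quit* equal $1/2$. So *direct* is never greedy again. It remains to start every pair infinitely often.

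The scheme repeatedly inspects state 3. If *short* is greedy, it runs a *round*: it starts with *direct*, and then once with each other pair. If *long* is greedy, it runs a *trial*, which has two stages.

1. Start with *wander* until *wander* is greedy. In the meantime *quit* is greedy, so no episode times out and *long* stays greedy. Each loss of *wander* is at most $1/2$, and is at most $1/8$ with probability $1-\alpha$. The sum of (loss $-\,1/2$) over its list therefore tends to $-\infty$ if the stage continues. So the stage ends w.p.1.

2. Let $n$ and $\Lambda$ be the current length and total loss of the list of *long*. Choose a block $H_j$ that lies in the future and on which $d_u>n+|H_j|-\Lambda$. Start with *wander* in the episodes of this block, idling in the others. Stop at the first time-out or at the end of the block.

Before a time-out in stage 2, the losses of *wander* are at most $1/8$ and those of *long* are zero. Both actions therefore stay greedy. Each episode of the block is a late arrival with probability $p_1=f\alpha^{m_j-2}$, and times out elsewhere with probability $p_2\le\alpha^{m_j-1}$. The stage ends with a late arrival with probability

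$$\frac{p_1}{p_1+p_2}\Big(1-(1-p_1-p_2)^{|H_j|}\Big)\ge f(1-e^{-f}).$$

In that case the average loss of *long* is at least $(\Lambda+d_u)/(n+|H_j|)>1$, so *short* becomes greedy and a round follows.

This probability bound holds for every trial, whatever the past. Hence there are infinitely many rounds w.p.1. ∎

### B.5 Failure of (C2)

Suppose (C2) fails for $v$, $\rho$ and $\eta$. Put $U_m=\{u:M_u=m,\ d_u>\eta\rho^{-m}\}$, so that $\sum_m|U_m|\rho^m=\infty$. There are four cases.

**Case 1. Every $U_m$ is finite.** Then $|U_m|\ge\rho^{-m}/m^2$ for infinitely many $m$. Let $\alpha=\sqrt\rho$. For each large such $m$, the set $U_m$ contains a block of $\lceil\alpha^{-m}\rceil$ episodes, on which $d_u>\eta\alpha^{-2m}$. Proposition 3 applies.

**Case 2. Some $U_m$ with $m\ge5$ is infinite, and $d_u$ is unbounded on it.** Take a subsequence along which $d_u\to\infty$, and divide it into blocks of size $2^m$. Proposition 3 applies with $\alpha=1/2$.

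**Case 3. Some $U_m$ with $m\ge5$ is infinite, and $d_u$ is bounded on it.** Since $d_u>\eta$ there, some $b>0$ satisfies $b\le d_u\le3b/2$ on an infinite subset. Use uniform starts on this subset and idle elsewhere. Proposition 2 applies.

**Case 4. Some $U_m$ with $m\le4$ is infinite.** Take a path of $m+1$ nonterminal states with one action each. The last state terminates with reward $v$, and all other rewards are zero. Begin with one episode from the last state. Then start at the first state in every second episode of $U_m$, and at the other states in turn in the remaining episodes. Every return recorded at the first state equals $\varphi_u(v)<v-\eta$, although its optimal value is $v$.

In every case the rule is not sound. If all $M_u\ge5$, Case 4 cannot occur. Each remaining example has at most five states and, with positive probability, a suboptimal policy from some episode on. This completes the proof of Theorem 2. ∎
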